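\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\title{A short proof of the Ito--Louren\c{c}o bound\\ on the Carath\'{e}odory number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ito and Louren\c{c}o proved that each element of a pointed closed convex cone
$\K$ is a sum of at most $\ell_\K-1$ vectors taken from extreme rays, where
$\ell_\K$ is the largest number of nonempty faces in a chain. We derive their
theorem, in its pointwise form, directly from the definition of a face. One
elementary lemma supplies both the extreme rays and the inductive step. The
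Krein--Milman Theorem, dual cones, compact bases and relative interiors are no
longer needed. As a consequence, the bound also holds in an arbitrary real
vector space, for pointed convex cones that meet every line in a closed set.
\end{abstract}

\section{Introduction}

Consider a closed convex cone $\K\subseteq\R^n$ and assume that it is pointed,
meaning that $\K\cap-\K=\{0\}$. For $x\in\K$, the \emph{Carath\'{e}odory number}
$\kappa(x)$ is the least $k\geq 0$ such that
$$
x=d_1+\dots+d_k
$$
with every $d_i$ on an extreme ray of $\K$. We do not take the existence of such
a sum for granted, and we put $\kappa(x)=\infty$ if there is none. The supremum
of $\kappa(x)$ over $\K$ is denoted by $\kappa(\K)$.

The theorems of Minkowski and Carath\'{e}odory give $\kappa(\K)\leq\dim\K$. In
Theorem~4 of \cite{IL}, Ito and Louren\c{c}o improved this to
\begin{equation}\label{eq:main}
\kappa(x)\leq\ell_{\F(x,\K)}-1,\qquad \kappa(\K)\leq\ell_\K-1.
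\end{equation}
Here $\F(x,\K)$ is the smallest face containing $x$, and $\ell_\F$ is the number
of members of a longest chain of nonempty faces of $\F$. Saunderson used
\eqref{eq:main} to determine $\ell_\K$ for a class of hyperbolicity cones, see
Proposition~2.2 in \cite{Saunderson}, and Nishijima \cite{Nishijima} computed
$\ell_\K$ for the copositive and completely positive cones.

The proof in \cite{IL} is the only earlier proof of \eqref{eq:main} for general
cones that we know of. It alternates between two steps: find an extreme ray in
the current face, then subtract as much of that ray as possible, so as to land in
a smaller face. The first step goes through the dual cone, a compact base and the
Krein--Milman Theorem. The second goes through a generalized eigenvalue function
and the theory of relative interiors.

In this note we keep the subtraction and remove both sets of tools. The
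observation is that \emph{the first step is a special case of the second}.
Subtracting as much as possible of any nonzero vector $d$ of a face, extreme or
not, leads to a smaller face, which can be written down explicitly. In a minimal
nonzero face the remainder must then be zero, so that face is the ray through $d$.

The individual ingredients have earlier sources. Counting the subtractions by a
chain of faces is the idea of \cite{IL}, and our Lemma~\ref{lemma:subtract} is the
counterpart of item $(iv)$ of Lemma~2 there. The subtraction itself is the conic
form of a classical proof of the Minkowski--Carath\'{e}odory Theorem, see
Chapter~8 of \cite{Simon}. Our explicit face comes from the usual description of
the face generated by a point, see Barker and Schneider \cite{BS} for cones, and
Proposition~4.1 in \cite{Weis} for Alfsen's version for convex sets. It is also
known that extreme rays can be found without compactness. Theorem~2.3 of Loewy and
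Schneider \cite{LS} shows that an algebraically closed cone satisfying a chain
condition is generated by its extreme rays. Jokela reaches an extreme ray by
descending through faces in Theorem~4.2 of \cite{Jokela}, and the identification
of extreme rays with minimal nonzero faces appears in Section~4 of the work of
Bilokopytov et al.\ \cite{BRT}. What we add is the reduction of all of
\eqref{eq:main}, the existence of extreme rays included, to one lemma and one
induction. None of the results just cited is used in the proofs.

The note is arranged as follows. Section~\ref{sec:prel} contains the definitions
and the lemma. In Section~\ref{sec:main} we prove \eqref{eq:main} and its analogue
for compact convex sets. In Section~\ref{sec:comments} we drop the assumption of
finite dimension.

\section{Preliminaries}\label{sec:prel}

We write $\R_+=[0,\infty)$. All cones contain $0$ and all faces are nonempty. A
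\emph{face} of a convex set $C$ is a convex subset that contains $y,z\in C$ as
soon as it contains $\alpha y+(1-\alpha)z$ for some $0<\alpha<1$. For a convex cone
$\K$, this has a familiar equivalent form:\footnote{Let $\F$ be a face, $y\in\F$
and $\lambda>1$. From $y=\lambda^{-1}(\lambda y)+(1-\lambda^{-1})0$ we get
$0,\lambda y\in\F$, so the convex set $\F$ is a cone. Then \eqref{eq:face} follows
by considering $\frac12y+\frac12z$. Conversely, if a convex cone $\F\subseteq\K$
satisfies \eqref{eq:face} and contains $\alpha y+(1-\alpha)z$ with $y,z\in\K$ and
$0<\alpha<1$, then it contains $\alpha y$ and $(1-\alpha)z$, hence $y$ and $z$.}
a face is a convex cone $\F\subseteq\K$ such that
\begin{equation}\label{eq:face}
y,z\in\K,\quad y+z\in\F\quad\Longrightarrow\quad y\in\F.
\end{equation}
An \emph{extreme ray} is a face of the form $\R_+d$ with $d\neq0$.

By \eqref{eq:face}, the faces of a face $\F$ are exactly the faces of $\K$ contained
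in $\F$. Again by \eqref{eq:face}, we have $\F=\K\cap(\F-\F)$, so a face is determined
by its linear span $\F-\F$. In $\R^n$ this gives $\ell_\F\leq\dim\F+1<\infty$. If
$\G\subsetneq\F$ are faces, then $\ell_\G\leq\ell_\F-1$, because $\F$ can be added
to any chain of faces of $\G$.

The following lemma is our only tool. Note that $d$ need not lie on an extreme ray.

\begin{lemma}\label{lemma:subtract}
Let $\F$ be a face of a pointed closed convex cone $\K$, and let $x,d\in\F$ with
$d\neq0$. Then there are $t\geq0$ and a face $\G\subsetneq\F$ such that $x-td\in\G$.
\end{lemma}
\begin{proof}
Since $\K$ is pointed, $-d\notin\K$. The set $\{t\geq0\mid x-td\in\K\}$ is closed
and contains $0$. It is bounded, since otherwise $x/t-d\in\K$ for arbitrarily large
$t$, and $-d\in\K$ in the limit. Let $t$ be its largest element and put
$$
r=x-td,\qquad \G=\F\cap(\R_+r-\K).
$$
The set $\G$ is an intersection of convex cones. If $y,z\in\K$ and $y+z\in\G$, then
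$y\in\F$ and $y=(y+z)-z\in\R_+r-\K$. So $\G$ is a face. From $r+td\in\F$ we get
$r\in\F$, and hence $r\in\G$.

Finally, $d\notin\G$. Otherwise $\alpha r-d\in\K$ for some $\alpha\geq0$, and
$\alpha\neq0$ because $-d\notin\K$. Dividing by $\alpha$ gives
$x-(t+1/\alpha)d\in\K$, contrary to the choice of $t$.
\end{proof}

\section{Main result and discussion}\label{sec:main}

\begin{theorem}[Ito and Louren\c{c}o]\label{theo:main}
Let $\F$ be a face of a pointed closed convex cone $\K\subseteq\R^n$. Every $x\in\F$
satisfies
$$
\kappa(x)\leq\ell_\F-1.
$$
The choices $\F=\F(x,\K)$ and $\F=\K$ give the two inequalities in \eqref{eq:main}.
\end{theorem}
\begin{proof}
We use induction on $\ell_\F$. If $\F=\{0\}$, then $x$ is the empty sum. Otherwise,
let $\M$ be minimal among the nonzero faces contained in $\F$, and pick a nonzero
$d\in\M$.

The only face properly contained in $\M$ is $\{0\}$. So Lemma~\ref{lemma:subtract},
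applied to $\M$, says that every element of $\M$ is a nonnegative multiple of $d$.
That is, $\M=\R_+d$ is an extreme ray.

The same lemma, applied to $\F$, gives $x=td+r$ with $t\geq0$ and $r$ in a face
$\G\subsetneq\F$. By the induction hypothesis,
\[
\kappa(x)\leq1+\kappa(r)\leq\ell_\G\leq\ell_\F-1.\qedhere
\]
\end{proof}

The proof did not assume that $\K$ is generated by its extreme rays, or even that it
has one. As $\ell_\K-1\leq\dim\K$, it also establishes the
Minkowski--Carath\'{e}odory Theorem for cones. Table~\ref{table:tools} compares it
with the original argument.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{3.2cm}|p{7.2cm}|p{2.8cm}}
Step & In \cite{IL} & Here\\ \hline
There is an extreme ray in $\F$ &
A relative interior point of the dual cone, compactness of a base through its
recession cone, the Krein--Milman Theorem, passage from extreme points to rays &
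Lemma~\ref{lemma:subtract} for $\M$\\
The remainder lies in a smaller face &
Properties of the generalized eigenvalue function, prolongation of segments past
relative interior points, description of minimal faces by relative interiors &
Lemma~\ref{lemma:subtract} for $\F$
\end{tabular}
\caption{What the two proofs of \eqref{eq:main} rely on}\label{table:tools}
\end{table}

The bound for compact convex sets, Theorem~6 in \cite{IL}, follows by the same
homogenization as in that paper. We give the details for completeness.

\begin{corollary}
Each point $x$ of a compact convex set $C\subseteq\R^n$ is a convex combination of at
most $\ell_C$ extreme points of $C$.
\end{corollary}
\begin{proof}
The convex cone $\K=\{\alpha(1,y)\mid\alpha\geq0,\ y\in C\}$ is pointed. It is closed,
because in a convergent sequence $\alpha_k(1,y_k)$ the $\alpha_k$ converge and a
subsequence of the $y_k$ converges in $C$. If $\F$ is a nonzero face of $\K$, then
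$\F'=\{y\mid(1,y)\in\F\}$ is a face of $C$, and $\{1\}\times\F'$ generates $\F$. Hence
$\F\mapsto\F'$ preserves strict inclusions and takes extreme rays to extreme points.
In particular, $\ell_\K-1\leq\ell_C$. Theorem~\ref{theo:main} now gives
$$
(1,x)=\alpha_1(1,y_1)+\dots+\alpha_k(1,y_k)
$$
with $k\leq\ell_C$, $\alpha_i\geq0$ and each $y_i$ extreme in $C$. The first coordinate
shows that the $\alpha_i$ sum to one.
\end{proof}

\section{Comments on infinite dimensional cones}\label{sec:comments}

We close by recording what the argument actually requires. The definitions of faces,
of $\kappa$ and of $\ell$ make sense in any real vector space, with $\ell_\F=\infty$ if
$\F$ has arbitrarily long chains of faces.

\begin{theorem}\label{theo:general}
Let $\K$ be a pointed convex cone in a real vector space, and suppose that $\K$ meets
every line in a closed subset of that line. If $\F$ is a face with $\ell_\F<\infty$,
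then $\kappa(x)\leq\ell_\F-1$ for all $x\in\F$.
\end{theorem}
\begin{proof}
The proof of Lemma~\ref{lemma:subtract} takes limits only within $x+\R d$ and
$-d+\R x$, so it remains valid. The proof of Theorem~\ref{theo:main} uses only that
lemma and the finiteness of $\ell_\F$, which justifies both the induction and the
choice of $\M$.
\end{proof}

Cones of infinite dimension can have short chains. For instance, let
$\K=\{(s,v)\mid s\geq\lVert v\rVert\}$, where $v$ ranges over an infinite dimensional
inner product space, not necessarily complete. A face with two linearly independent
elements contains their sum $w=(s,v)$, for which $s>\lVert v\rVert$. Every $y\in\K$
then satisfies $\alpha w-y\in\K$ for large $\alpha$, so that face is $\K$. Hence
$\ell_\K\leq3$.

Closedness along lines cannot be omitted, even in $\R^2$. The open positive quadrant
together with the origin is a pointed convex cone with $\ell_\K=2$, and it has no
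extreme rays.

\end{document}
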